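\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\NAI}{\mathit{NAI}}
\newcommand{\AI}{\mathit{AI}}
\newcommand{\AIAI}{\mathit{AIAI}}
\newcommand{\AINAI}{\mathit{AINAI}}

\title{When Does Mandatory AI Disclosure Pay?\\ A Short Proof of the Wu--Zhang--Mehra Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Zhang, and Mehra (2026) study a platform that can either detect AI-generated content on its own or require creators to label it. In their model, credibility discounts are uniformly distributed, revenue is shared linearly, detection accuracy is fixed, and penalties bring the platform no income. Their main result is that a disclosure mandate raises profit only for intermediate AI quality and cost efficiency. Its proof solves a piecewise penalty problem and then compares profits in five regions. We give a short, self-contained proof of the full characterization in the same model. A creator-by-creator comparison shows that a mandate can pay only if some human creation survives, and the effect of any such penalty follows from the area of one triangle. The disclosure region is then given by explicit bounds on the cost saving. One penalty, which does not depend on AI quality, is optimal throughout that region.
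\end{abstract}

\section{Introduction}

A platform that hosts AI-generated content can leave labeling to an imperfect detector, or it can require creators to declare their use of AI and punish those caught hiding it. A mandate lowers the engagement earned by AI content. It also steers some creators back to human production, which may earn more. Which effect is larger depends on how good AI is and how much it saves.

\citet{wzm}, henceforth WZM, model this trade-off. Their main result (their Proposition~4) is that the platform mandates disclosure exactly when
\[
\max\{\delta_1,0\}<\delta<\min\{\delta_0,\delta_2\},
\]
where $\delta$ is the cost of AI production relative to human production and the three thresholds depend on AI quality. Their proof first finds the optimal penalty for all parameter values. This involves three ranges of quality, up to three ranges of the penalty in each, and comparisons between local optima. The proof then compares the two regimes in five regions, locates the roots of the resulting quadratics, and joins the boundary curves.

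We show that these steps can be bypassed by answering two questions.

1. \textit{Which creators can generate more engagement under a mandate than without one?}

2. \textit{How much engagement does the option to conceal add or destroy?}

The answer to the first is that only creators who give up AI can do so. A penalty that leaves no human creation can therefore be discarded without computing its profit. For the second, the private gain from concealment, plotted against creator type, is a triangle. Its area gives a single formula that covers every remaining penalty, and completing a square maximizes it. One subtraction then yields the characterization.

The contribution is this proof. It works under WZM's assumptions, adds none, and uses none of their results. It also accounts for ties and expresses the thresholds through two explicit functions of quality. The model and the characterization are due to WZM. We do not revisit their comparative statics, their welfare results, or their optimal penalty outside the disclosure region.

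Section~2 discusses earlier work and Section~3 states the model. Section~4 derives the regime choice, and Section~5 concludes. The Appendix contains all proofs and matches our thresholds to those of WZM.

\section{Literature review}

\subsection{Detection and Disclosure of AI Content}

The closest work is WZM, whose proof is the only earlier one we know. The penalty $p^\circ$ used below appears in their Proposition~2 as the interior optimum on one range of quality. Its optimality on the rest of the disclosure region is implicit in their analysis, since it deters all concealment there.

Other models of AI detection ask different questions. \citet{cks} let a platform choose a labeling threshold when consumers draw inferences from labels. \citet{jhk} show that a detector can increase AI use or reduce output quality when users can edit their work to evade it. Self-reporting under probabilistic enforcement was studied much earlier by \citet{ks}.

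\subsection{Corrective Penalties and Surplus Triangles}

We borrow two ideas from public economics. The first is to measure the effect of a wedge by the area of a triangle, as in \citet{harberger}; see \citet{hines} for the history. The second is the principle of \citet{diamond} that a uniform corrective charge should equal a weighted average of the marginal externalities it addresses. This principle explains the form of $p^\circ$. The calculations we need are carried out in full below.

\section{Model Setup}

\subsection{Platform, Creators, and Technologies}

The model is that of WZM. Each member of a unit mass of creators produces one item. The platform keeps a share $r\in(0,1)$ of the item's engagement, and the creator keeps the rest. Human production costs $c>0$ and yields engagement $1$. AI production costs $\delta c$, with $\delta\in(0,1)$, and has quality $v>0$. WZM also place an upper bound on $v$, which we do not need.

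Each creator has a credibility factor $f$, uniformly distributed on $[0,1]$. AI content yields engagement $v$ if it is unlabeled and $fv$ if it is labeled. The platform detects undeclared AI content with probability $\beta\in(\frac12,1)$. Human content is never left with an AI label.

\subsection{Disclosure Policies and Creator Payoffs}

Under \emph{non-disclosure} ($N$), a creator chooses human production ($\NAI$) or AI production ($\AI$), with utilities
\[
u_{\NAI}=1-r-c,\qquad u_{\AI}=(1-r)\bigl[\beta fv+(1-\beta)v\bigr]-\delta c.
\]
Under \emph{mandatory disclosure} ($D$), human production is unchanged, and an AI user either discloses ($\AIAI$) or conceals ($\AINAI$). Detected concealment multiplies engagement by a further factor $k\in(0,1)$ and triggers a penalty $p\ge0$:
\[
u_{\AIAI}=(1-r)fv-\delta c,\qquad
u_{\AINAI}=(1-r)\bigl[\beta(fkv-p)+(1-\beta)v\bigr]-\delta c.
\]
Platform profit, written $\Pi_N$ or $\Pi_D(p)$, is $r$ times total expected engagement. The penalty is not platform revenue.

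\subsection{Normalization}

Define
\[
a=\frac{c(1-\delta)}{1-r},\qquad s=1-a,\qquad b=(1-\beta)v,\qquad m=\beta k.
\]
Here $a>0$ is the cost saving from AI in units of engagement, $s$ is WZM's adoption threshold $\underline v_1$, and $0<m<\beta<1$. We index creators by the \emph{type} $x=fv$, which is uniform on $[0,v]$. Replacing each utility $u$ by $(u+\delta c)/(1-r)$ preserves all choices and gives Table~\ref{tab:payoffs}.

\begin{table}[ht]
\centering
\caption{Normalized Payoffs and Engagement of Type $x$}
\label{tab:payoffs}
\begin{tabular}{llll}
\toprule
Strategy & Regime & Payoff & Engagement\\
\midrule
$\NAI$ (human) & $N$, $D$ & $s$ & $1$\\
$\AI$ & $N$ & $b+\beta x$ & $b+\beta x$\\
$\AIAI$ (disclose) & $D$ & $x$ & $x$\\
$\AINAI$ (conceal) & $D$ & $b+mx-\beta p$ & $b+mx$\\
\bottomrule
\end{tabular}
\end{table}

Within a regime the payoff lines have distinct slopes, so only finitely many types are indifferent and tie-breaking does not affect profit. If type $x$ generates engagement $e(x)$, then
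\[
\Pi=r\Bigl(1+\frac{G}{2v}\Bigr),\qquad\text{where}\quad G=2\int_0^v\bigl(e(x)-1\bigr)\,dx.
\]
It therefore suffices to compare the corresponding quantities $G_N$ and $G_D(p)$.

If $v\le s$, every type $x<v$ chooses human production in both regimes, and profits are equal. Like WZM, we assume $v>s$ unless we say otherwise.

\subsection{Timeline}

The platform first chooses the regime and, under $D$, the penalty. Creators then choose their strategies. Finally, detection takes place and engagement is realized.

\section{Equilibrium Analysis}

\subsection{Benchmark: Non-Disclosure Regime}

Without a mandate, a creator adopts AI when its engagement exceeds $s$. One integral gives the benchmark.

\begin{proposition}\label{prop:N}
Under non-disclosure,
\[
G_N=\frac{(v-1)^2-\bigl(\min\{a,1-b\}\bigr)^2}{\beta}.
\]
\end{proposition}

\subsection{Mandatory Disclosure Regime}

A mandate makes both ways of using AI less valuable than AI use in the benchmark. The platform can gain only from creators who switch to human production.

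\begin{proposition}\label{prop:human}
If $\Pi_D(p)\ge\Pi_N$, then $b<1$ and some type $x\in(0,v)$ chooses human production under the penalty $p$.
\end{proposition}

Much of the case analysis in WZM arises because the segment of concealing creators may be cut off at $x=0$. We avoid the cutoff by letting fictitious types $x<0$ also choose according to Table~\ref{tab:payoffs}. Let $e_p(x)$ be the resulting engagement under $D$, and put
\[
H(p)=2\int_{-\infty}^{v}\bigl(e_p(x)-1\bigr)\,dx.
\]
The integral is finite because sufficiently negative types choose human production. Proposition~\ref{prop:human} will show that $H(p)=G_D(p)$ for every penalty that does at least as well as the benchmark. Write $t_+=\max\{t,0\}$ and define
\begin{equation}\label{eq:E}
z=b+m-1,\qquad E=\frac{(z_+)^2}{m(1-m)},\qquad p^\circ=\frac{(1-m)a}{\beta}.
\end{equation}

\begin{proposition}\label{prop:triangle}
For every $p\ge0$,
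\[
H(p)\le H(p^\circ)=(v-1)^2-a^2+E.
\]
\end{proposition}

The term $(v-1)^2-a^2$ is the value of $H$ when nobody conceals, and $E$ is the most that concealment can add to it. The penalty has a simple interpretation. A creator who leaves human production for concealment is motivated in part by the saving $a$, which the platform does not share. A creator who leaves disclosure for concealment saves nothing. These two groups make up fractions $1-m$ and $m$ of the concealers. The expected penalty $\beta p^\circ=(1-m)a$ is thus the average wedge, in line with \citet{diamond}.

\subsection{Platform's Optimal Regime Choice}

Define two functions of $v$, neither of which involves $c$, $r$, or $\delta$:
\begin{equation}\label{eq:LU}
L=(v-1)^2-\frac{\beta}{1-\beta}\,E,\qquad U=1-(1-\beta)v^2+E.
\end{equation}
Let $d(t)=1-(1-r)t/c$, so that $\delta=d(a)$, and set
\begin{equation}\label{eq:deltas}
\delta_0=d(1-v),\qquad
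\delta_1=\begin{cases}d\bigl(\sqrt{U_+}\bigr),& b<1,\\ 1,& b\ge1,\end{cases}\qquad
\delta_2=d\bigl(\sqrt{L_+}\bigr).
\end{equation}
The last part of the Appendix verifies that these thresholds describe WZM's region.

\begin{proposition}[Optimal regime]\label{prop:main}
Let $v>s$.
\begin{enumerate}
\item If $b<1$ and $L\le a^2\le U$, then $p^\circ$ is an optimal penalty and $\Pi_D(p^\circ)\ge\Pi_N$. This inequality is strict if and only if $L<a^2<U$.
\item Otherwise, $\Pi_D(p)<\Pi_N$ for every $p\ge0$.
\end{enumerate}
Since the regimes tie when $v\le s$, it follows that for all $v>0$ and $\delta\in(0,1)$ the platform strictly prefers mandatory disclosure if and only if
\[
\max\{\delta_1,0\}<\delta<\min\{\delta_0,\delta_2\}.
\]
\end{proposition}

For example, take the parameters of WZM's figures, $k=0.8$, $\beta=0.6$, $r=0.3$, $c=0.5$, and let $v=1.4$. Then $L\approx0.1504$ and $U\approx0.2224$, so disclosure pays for $\delta$ between about $0.340$ and $0.457$.

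\subsection{Implications for AI Quality}

Proposition~\ref{prop:main} fixes quality and confines the cost saving to an interval. The same holds with the roles exchanged.

\begin{corollary}\label{cor:v}
Fix all parameters except $v$. If $c(1-\delta)<1-r$, there is a $v^*$ with $s<v^*<1/(1-\beta)$ such that disclosure is strictly better for $s<v<v^*$ and strictly worse for $v>v^*$. The regimes tie for $v\le s$ and at $v=v^*$. If $c(1-\delta)\ge1-r$, disclosure is strictly worse for every $v>0$.
\end{corollary}

The two ends of the quality interval differ in kind. Below it, the platform has no reason to impose a mandate because nobody uses AI. Above it, a mandate strictly lowers profit.

\section{Conclusion}

In the WZM model, the choice of regime can be settled without solving the penalty problem for all parameter values. A mandate pays only through the human creation it preserves, and for penalties that preserve some, one triangle determines profit. This gives the full disclosure region and a penalty that is optimal on all of it. The creator-by-creator comparison does not rely on uniformity, but the triangle calculation and the explicit thresholds do.

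\begin{thebibliography}{9}
\bibitem[Chen et~al.(2026)]{cks}
Chen J, Ke TT, Shin J (2026) Labeling AI-generated content on platforms: Misinformation, consumer inference, and creator incentives. Working paper, June 2026.

\bibitem[Diamond(1973)]{diamond}
Diamond PA (1973) Consumption externalities and imperfect corrective pricing. \emph{Bell Journal of Economics and Management Science} 4(2):526--538.

\bibitem[Harberger(1964)]{harberger}
Harberger AC (1964) The measurement of waste. \emph{American Economic Review} 54(3):58--76.

\bibitem[Hines(1999)]{hines}
Hines JR Jr (1999) Three sides of Harberger triangles. \emph{Journal of Economic Perspectives} 13(2):167--188.

\bibitem[Jagadeesan et~al.(2026)]{jhk}
Jagadeesan M, Hashimoto T, Kleinberg J (2026) LLM detection as an intervention: Downstream impact under strategic user behavior. arXiv:2607.19300.

\bibitem[Kaplow and Shavell(1994)]{ks}
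Kaplow L, Shavell S (1994) Optimal law enforcement with self-reporting of behavior. \emph{Journal of Political Economy} 102(3):583--606.

\bibitem[Wu et~al.(2026)]{wzm}
Wu J, Zhang Z, Mehra A (2026) When is self-disclosure optimal? Incentives and governance of AI-generated content. arXiv:2601.18654.
\end{thebibliography}

\section*{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{prop:N}}

As $x$ runs over $[0,v]$, the engagement $y=b+\beta x$ runs over $[b,v]$, and the adopters are those with $y>s$. Hence
\[
G_N=\frac2\beta\int_{\max\{s,b\}}^{v}(y-1)\,dy=\frac{(v-1)^2-\bigl(\min\{a,1-b\}\bigr)^2}{\beta}.\qquad\blacksquare
\]

\subsection*{Proof of Proposition \ref{prop:human}}

For $0<x<v$, the quantity $b+\beta x$ strictly exceeds both $x$ and $b+mx$. So a type in $(0,v)$ that uses AI under $D$ also uses it under $N$, and generates strictly more engagement under $N$. These types have positive mass, because every $x>s$ prefers disclosure to human production.

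If $\Pi_D(p)\ge\Pi_N$, some other type $x\in(0,v)$ must therefore generate more engagement under $D$ than under $N$. That type chooses human production under $D$, and under $N$ it uses AI with $b+\beta x<1$. In particular, $b<1$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:triangle}}

If concealment were unavailable, types below $s$ would choose human production and types above $s$ would disclose. Then $H$ would equal $2\int_s^v(x-1)\,dx=(v-1)^2-a^2$.

The private gain from concealing is
\[
g(x)=b+mx-\beta p-\max\{s,x\}.
\]
It rises with slope $m$ up to $x=s$ and then falls with slope $-(1-m)$. Its peak is
\[
h=g(s)=z+(1-m)a-\beta p.
\]
If $h\le0$, almost no type conceals. If $h>0$, the positive part of $g$ is a triangle of height $h$ and base
\[
\ell=\frac hm+\frac h{1-m}=\frac{h}{m(1-m)}.
\]
The part of the base to the left of $s$ has length $(1-m)\ell$. The base ends before $v$, since $g(v)=-(\beta-m)v-\beta p<0$.

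By Table~\ref{tab:payoffs}, a type that switches to concealment changes its engagement by $g(x)+\beta p$ if $x>s$, and by $g(x)+\beta p-a$ if $x<s$. The total change is
\[
\frac{\ell h}{2}+\ell\beta p-(1-m)\ell a=\ell\Bigl(z-\frac h2\Bigr).
\]
For either sign of $h$, therefore,
\[
H(p)=(v-1)^2-a^2+\frac{h_+(2z-h)}{m(1-m)}.
\]
Since $h(2z-h)=z^2-(z-h)^2$, the numerator is at most $z^2$ when $z>0$. It is at most $0$ when $z\le0$. In both cases the bound is attained at $h=z$, that is, at $p=p^\circ$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:main}}

Let $M=(v-1)^2-a^2+E$. If $b<1$, no negative type generates engagement above $1$, so removing these types cannot lower the integral. With Proposition~\ref{prop:triangle}, this gives
\begin{equation}\label{eq:lower}
b<1\quad\Longrightarrow\quad G_D(p^\circ)\ge H(p^\circ)=M.
\end{equation}
Conversely, suppose $G_D(p)\ge G_N$. By Proposition~\ref{prop:human}, $b<1$ and some positive type chooses human production. Both AI payoffs are strictly increasing in $x$, so all negative types choose it too and contribute nothing to $H(p)$. Thus
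\begin{equation}\label{eq:upper}
G_D(p)\ge G_N\quad\Longrightarrow\quad b<1\ \text{ and }\ G_D(p)=H(p)\le M.
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, some penalty does at least as well as the benchmark if and only if $b<1$ and $M\ge G_N$. In that case $\max_pG_D(p)=G_D(p^\circ)=M$.

For $b<1$, Proposition~\ref{prop:N} says that $G_N$ is the larger of
\[
\frac{(v-1)^2-a^2}{\beta}\qquad\text{and}\qquad
\frac{(v-1)^2-(1-b)^2}{\beta}=(2-\beta)v^2-2v.
\]
Subtracting each from $M$ gives
\[
M-G_N=\min\Bigl\{\frac{1-\beta}{\beta}\,(a^2-L),\ U-a^2\Bigr\},
\]
which proves parts 1 and 2.

Finally, $a>0$, $\delta=d(a)$, and $d$ is strictly decreasing. So $v>s$ is equivalent to $\delta<\delta_0$, and $a^2>L$ is equivalent to $\delta<\delta_2$. As $\delta<1$, the pair of conditions $b<1$ and $a^2<U$ is equivalent to $\delta>\delta_1$. $\blacksquare$

\subsection*{Proof of Corollary \ref{cor:v}}

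If $a\ge1$, then $s\le0$ and no positive type chooses human production, so Proposition~\ref{prop:human} applies. Now let $a<1$. With $\lambda=z_+/(m(1-m))$, differentiating \eqref{eq:LU} in $v$ gives
\[
L'=2(v-1-\beta\lambda),\qquad U'=-2(1-\beta)(v-\lambda).
\]
We have $\lambda=0$ up to $\tilde v_3=(1-m)/(1-\beta)>1$, and $\lambda$ is affine in $v$ from there on. At $v=1/(1-\beta)$ it equals $1/(1-m)$, which is less than $v$, and there $v-1-\beta\lambda=\beta(v-\lambda)$. So $v-\lambda$ and $v-1-\beta\lambda$ are positive at both ends of $[\tilde v_3,1/(1-\beta)]$, and hence throughout. It follows that $U$ strictly decreases on $(0,1/(1-\beta)]$ and $L$ strictly increases on $[1,1/(1-\beta)]$.

For $s<v\le1$ we have $L=(1-v)^2<a^2$. Moreover,
\[
U(s)>1-s^2>a^2,\qquad U\Bigl(\frac1{1-\beta}\Bigr)=\frac m{1-m}-\frac\beta{1-\beta}<0.
\]
Thus on $(s,1/(1-\beta))$ the function $U$ crosses $a^2$ exactly once, from above, and $L$ crosses it at most once, from below. Let $v^*$ be the first crossing and apply Proposition~\ref{prop:main}. $\blacksquare$

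\subsection*{Agreement with the Thresholds of WZM}

This part only translates notation and is not used in the proofs above. WZM define $\delta_0$ by $v=\underline v_1$, as we do. They define $\delta_2$ by the curves $v=v_0$ and $v=v_2$, and $\delta_1$ by the curves $v=v_5$ and $v=v_3$.

For $v\le\tilde v_3$ we have $E=0$. The equations $a^2=L$ (for $v\ge1$) and $a^2=U$ become
\[
v=1+a\qquad\text{and}\qquad v=\sqrt{\frac{1-a^2}{1-\beta}},
\]
which are their $v_0$ and $v_5$. For $v<1$, their $\delta_2$ exceeds $1$ and ours equals $\delta_0$, so $\min\{\delta_0,\delta_2\}=\delta_0$ under either definition.

For $\tilde v_3<v<1/(1-\beta)$, expanding \eqref{eq:LU} gives
\begin{align*}
(1-\beta)(L-a^2)&=\frac{(1-\beta)(1-k)}{k}\Bigl(2v-\frac{1-\beta-m}{1-m}\,v^2\Bigr)-\frac{1-k}{k}-(1-\beta)a^2,\\
m(1-m)(a^2-U)&=(1-\beta)\bigl(\beta+m(1-m)-1\bigr)v^2+2(1-\beta)(1-m)v-(1-m)(1-ma^2).
\end{align*}
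Up to positive factors, these are the quadratics in cases (ii) and (iv) of their proof.\footnote{The leading coefficient in their case (ii) is misprinted. Their formula for $v_2$ and their statement about concavity agree with the coefficient given here.} Their $v_2$ and $v_3$ are the roots at which the respective quadratics are increasing. By the signs of $L'$ and $U'$ found above, any root in this range is of that kind, so the curves coincide with ours.

The two descriptions meet at $v=\tilde v_3$. There $a^2=L$ gives $a=\beta(1-k)/(1-\beta)$, and $a^2=U$ gives $a^2=\beta\bigl(k(2-\beta k)-1\bigr)/(1-\beta)$ whenever this is positive. These are the two junction points in WZM. For $v\ge1/(1-\beta)$ our interval is empty, in agreement with their case (v).

\end{document}
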